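\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}

\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\td}{\theta^{\dag}}

\begin{document}

\title{A short proof of the oracle property of the adaptive ridge procedure for interval censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the oracle property of the estimator of Bouaziz, Lauridsen and Nuel for the Cox model with piecewise constant baseline hazard and interval-censored data. Their theorem is false as printed. It is proved here in a corrected form, and each correction is justified by a counterexample. Detection of the cuts follows from one comparison of the penalised criterion with its value at the true parameter. Asymptotic normality follows from one Taylor expansion, in which the penalty does not appear. The penalty need only be $o(n)$ instead of $o(\sqrt n)$, and the condition on the endpoint of the study is dropped. The likelihood is maximised over the compact set assumed to contain the true parameter. For unconstrained maximisation the result can fail, and it is proved under a separation condition.

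\noindent\textbf{Keywords}: Adaptive ridge; Cox model; Interval censoring; Oracle property; Piecewise constant hazard.
\end{abstract}

\section{Introduction}

When subjects are examined only at occasional visits, an event time is located between two visits instead of being recorded. A Cox model with piecewise constant baseline hazard is convenient for such data, but its cuts have to be chosen. Bouaziz, Lauridsen and Nuel~\cite{BLN} select them from a fixed grid by the adaptive ridge procedure and then refit the model without penalty. Their Theorem~5.1 is an oracle property: the true cuts are found with probability tending to one, and the refitted estimator has the limit law it would have if they were known.

The adaptive ridge was developed in~\cite{Rippe} and~\cite{FN}, and applied to right-censored data in~\cite{BN}. In~\cite{Zhao}, a related iteration is used to select covariates from interval-censored data. In~\cite{Ma}, a Cox estimator with a roughness penalty is studied under interval censoring. Its asymptotic normality is derived assuming a compact parameter set and a unique maximum of the expected log-likelihood, and no cuts are selected. The only earlier argument we know for the theorem of~\cite{BLN} is the original one, modelled on~\cite{Zou}. It transfers auxiliary estimators between two sets of cuts, expands the score twice, and studies a localised penalised likelihood process through third derivatives. It also appeals to concavity of the log-likelihood, which fails in general (Section~\ref{sec:lemma}).

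In this work the penalty enters through a single inequality. Its weights are bounded, so the penalised estimator is an approximate maximiser of the likelihood and is consistent. Consistency suffices for the thresholding rule to find the cuts, and from then on the refitted estimator is an ordinary maximum likelihood estimator. No rate or limit law for the penalised estimator is needed. The tools are classical: the consistency argument of Wald~\cite{Wald}, the expansion of Cram\'er~\cite{Cramer}, and the fact that consistent selection leaves pointwise limit laws unchanged~\cite{Potscher}. A penalised estimator is also treated as an approximate maximiser in~\cite{Ma}. We verify from the model all the regularity that these arguments require, including uniqueness of the maximum.

The printed statement cannot be proved, because it is false. Its two variance formulas are wrong, very small jumps are not detected, and maximisation over the whole space can fail. We correct these points and keep all three conclusions, for the same general censoring scheme.

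Section~\ref{sec:model} recalls the model and Section~\ref{sec:est} the estimator. The results are stated in Section~\ref{sec:results} and the counterexamples are given in Section~\ref{sec:examples}. The proofs are in the Supplementary Material below, where Sections~\ref{sec:lemma} and~\ref{sec:proof} contain the whole proof of the main theorem.

\section{The piecewise constant hazard model}\label{sec:model}

The data are $n$ independent copies of $X=(L,R,Z)$, where $Z\in\R^{d}$ is a covariate and the event time $T$ satisfies $0\le L\le T\le R\le\infty$. This includes left censoring ($L=0$), right censoring ($R=\infty$) and exact observations ($L=R$). Fix a grid $0=c_0<c_1<\dots<c_K=\infty$. For $\theta=(a,\beta)\in\R^{K+d}$, the hazard on the cell $(c_{k-1},c_k]$ is $e^{a_k+\beta Z}$. Omitting $Z$ from the notation, the cumulative hazard is
\[
H_\theta(t)=\sum_{k=1}^K e^{a_k+\beta Z}\,(t\wedge c_k-c_{k-1})^+ .
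\]
Write $S_\theta=e^{-H_\theta}$ for the survival function and $f_\theta$ for the density. The likelihood of one observation is $p_\theta=S_\theta(L)-S_\theta(R)$ if $L<R$ and $p_\theta=f_\theta(L)$ if $L=R$. Set $h_\theta=\log p_\theta$.

Censoring is independent and non-informative, as in~\cite{BLN}. The first condition means that, on $\{L<R\}$, the law of $T$ given $X$ is its law given $Z$, restricted to $[L,R]$ and renormalised. The second means that neither the law of $Z$ nor that of $(L,R)$ given $(T,Z)$ depends on $\theta$. We write $P_\theta$ for the law of $X$.

The true baseline hazard $\lambda_0^*$ has cuts $\mathcal A^*=\{c_1^*,\dots,c^*_{K^*}\}$, with $c_0^*=0$ and $c^*_{K^*}=\infty$, and equals $e^{a_k^*}$ on $(c^*_{k-1},c^*_k]$. Let $\theta^*=(a^*,\beta^*)$. When $\mathcal A^*$ is contained in the grid, the same hazard is described on the grid by a parameter $\td=(a^\dag,\beta^*)$. It belongs to the subspace
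\[
V=\{\theta:\ \Delta_k a=0 \text{ whenever } c_k\notin\mathcal A^*\},\qquad \Delta_k a=a_{k+1}-a_k .
\]
Deleting repeated coordinates identifies $V$ with $\R^{K^*+d}$ and $\td$ with $\theta^*$. In these coordinates, define $\Sigma=-\E[\nabla^2h_{\theta^*}]$. The symbols $\PP$ and $\E$ refer to the true law.

\section{Selection of the cuts and refitting}\label{sec:est}

Let $\Theta\subset\R^{K+d}$ be the parameter set, with $\td$ in its interior. As in~\cite{BLN}, the procedure starts from a consistent estimator $\tilde a$. Consistency has its usual meaning: $\tilde a\to a$ in probability under $P_\theta$, for each $\theta=(a,\beta)\in\Theta$. For a fixed $\varepsilon>0$ and a penalty $\pen\ge0$, set $\hat w_k=((\Delta_k\tilde a)^2+\varepsilon^2)^{-1}$ and
\begin{equation}\label{eq:pen}
\hat\theta=(\hat a,\hat\beta)\in\argmax_{\theta\in\Theta}\Big\{\sum_{i=1}^n h_\theta(X_i)-\frac{\pen}{2}\sum_{k=1}^{K-1}\hat w_k(\Delta_k a)^2\Big\}.
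\end{equation}
The cuts are selected by the rule of~\cite[Section~4.1]{BLN}:
\begin{equation}\label{eq:rule}
\mathcal A_n=\{c_k:\ 1\le k<K,\ \hat w_k(\Delta_k\hat a)^2>0.99\}\cup\{\infty\}.
\end{equation}
Finally, $\bar\theta=(\bar a,\bar\beta)$ maximises $\sum_i h_\theta(X_i)$ over those $\theta\in\Theta$ with $\Delta_ka=0$ whenever $c_k\notin\mathcal A_n$. Its baseline hazard is denoted by $\bar\lambda_0$. Any measurable choice of maximisers is allowed, and an estimator is defined arbitrarily when no maximiser exists.

\section{Asymptotic results}\label{sec:results}

\begin{thm}\label{thm:main}
Let $\Theta$ be compact. Suppose that $\mathcal A^*\subset\{c_1,\dots,c_K\}$, that $Z$ is bounded, that $\Sigma$ is non-singular, and that
\begin{equation}\label{eq:jump}
|a^*_{k+1}-a^*_k|>\sqrt{99}\,\varepsilon\qquad(1\le k<K^*).
\end{equation}
If $\pen/n\to0$ in probability, then:
\begin{enumerate}
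\item $\PP[\mathcal A_n=\mathcal A^*]\to1$.
\item For $1\le k\le K^*$ and every time $t\in(c^*_{k-1},c^*_k]$, $\sqrt n(\bar\lambda_0(t)-\lambda_0^*(t))$ converges in distribution to $\mathcal N\big(0,e^{2a_k^*}(\Sigma^{-1})_{kk}\big)$.
\item $\sqrt n(\bar\beta-\beta^*)$ converges in distribution to $\mathcal N\big(0,(\Sigma^{-1})_{\beta\beta}\big)$, where the subscript denotes the lower right $d\times d$ block.
\end{enumerate}
\end{thm}

Two hypotheses of~\cite[Theorem~5.1]{BLN} are relaxed. The condition $\pen/\sqrt n\to0$ becomes $\pen/n\to0$, and the penalty may depend on the data, as when it is chosen by BIC from a fixed finite list. The condition $\PP[\{\tau<R<\infty\}\cup\{L>\tau\}]>0$ on the endpoint $\tau$ of the study is dropped, together with the restriction $t\le\tau$.

The other differences are corrections, justified in Section~\ref{sec:examples}.
\begin{itemize}
\item Section~5 of~\cite{BLN} speaks of detecting equal consecutive values of $\hat a$. This cannot mean exact equality, so we use the rule~\eqref{eq:rule} of their algorithm. That rule needs~\eqref{eq:jump}. With their value $\varepsilon=10^{-5}$, condition~\eqref{eq:jump} admits every jump of the log-hazard of size at least $10^{-4}$.
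\item The printed variances are $e^{a_k^*}(\Sigma_{kk})^{-1}$ and $(\Sigma_{\beta\beta})^{-1}$. The ones above are those of the maximum likelihood estimator with known cuts, which is the result that~\cite{BLN} describes in words.
\item In~\cite{BLN} the true parameter is assumed to lie in a compact set, but the maximisation is over $\R^{K+d}$. Here it is over the compact set.
\end{itemize}
Unconstrained maximisation is valid when distant parameters cannot imitate the true law.

\begin{prop}\label{prop:whole}
Theorem~\ref{thm:main} holds with $\Theta=\R^{K+d}$ provided that
\begin{equation}\label{eq:sep}
\inf_{|\theta-\td|\ge r}\E\big|p_\theta/p_{\td}-1\big|>0\qquad\text{for every } r>0.
\end{equation}
Under the hypotheses of the theorem, \eqref{eq:sep} holds if $(L,R)$ arises from a finite random set of visits that is independent of $(T,Z)$ and meets each cell with positive probability. It still holds if each subject is instead observed exactly, independently of everything else, with a fixed probability less than one.
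\end{prop}

This covers both observation schemes simulated in~\cite[Section~6]{BLN}.

\section{Counterexamples to the printed statement}\label{sec:examples}

The examples below satisfy the hypotheses of~\cite[Theorem~5.1]{BLN}. They are not used in the proofs.

\subsection{Detection of the cuts}

Take exact exponential observations without covariates, with $K=2$ and $K^*=1$. Let $N_k$ be the number of events and $E_k$ the total time at risk in cell $k$. If $\hat a_1=\hat a_2$ at a stationary point of the criterion in~\eqref{eq:pen}, the gradient of the penalty vanishes, so $N_1/E_1=N_2/E_2$. On $\{N_2\ge1\}$ this has probability zero, since $E_2$ has a gamma law given $(N_1,N_2,E_1)$. A rule based on exact equality therefore keeps the false cut with probability tending to one.

Now take the same design with $K^*=2$ and $0<|a_2^*-a_1^*|<\sqrt{99}\,\varepsilon$. The limit~\eqref{eq:limit} below, whose proof does not use~\eqref{eq:jump}, is then less than $0.99$. The rule~\eqref{eq:rule} misses the true cut with probability tending to one.

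\subsection{The limiting variances}

Take exact observations, $K=K^*=1$, $\lambda_0^*=2$, $\beta^*=0$, and $Z$ Bernoulli with parameter $1/2$. Then
\[
\Sigma=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}2&-2\\-2&4\end{pmatrix}.
\]
If $\bar T_z$ is the mean event time in the group $Z=z$, the estimators are $\bar\lambda_0=1/\bar T_0$ and $\bar\beta=\log(\bar T_0/\bar T_1)$. By the delta method their limiting variances are $8$ and $4$. The printed formulas give $2$ and $2$.

\subsection{Maximisation over the whole space}

Take $K=K^*=2$, $c_1=1$, $\theta^*=(0,\log2,0)$ and $\tau=2$. Each subject has one visit $U$, uniform on $\{1,2,3,4\}$ and independent of $T$, and $Z=\log(2U-1)$. The data amount to four binomial samples. Their parameters are determined by the vector $y(\theta)\in\R^4$ of log cumulative hazards at the visits $U=x+1$:
\[
y_x(\theta)=a_1+\log(1+qx)+\beta\log(1+2x),\qquad q=e^{a_2-a_1},\quad x=0,1,2,3.
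\]
The unrestricted binomial estimator $\hat y$ is asymptotically normal at rate $\sqrt n$, with non-singular covariance.

The map $y$ is injective. Indeed, if $y(\theta)=y(\theta')$, Rolle's theorem gives three zeros of the quadratic $(q-q')(1+2x)+2(\beta-\beta')(1+qx)(1+q'x)$, whence $\theta=\theta'$. Under any $\theta_0\in\R^3$, a minimiser $\tilde\theta$ of $|y(\theta)-\hat y|+n^{-1/4}|\theta|$ satisfies $|\tilde\theta|\le|\theta_0|+o_P(1)$ and $y(\tilde\theta)\to y(\theta_0)$ in probability. An initial estimator that is consistent on all of $\R^3$ therefore exists.

The functions $1$, $x/(1+2x)$, $\log(1+2x)$ and $x$ are linearly independent on the four points. This follows again from Rolle's theorem, since the derivative of a combination is a quadratic in $1/(1+2x)$. The first three span the range $W$ of the Jacobian of $y$ at $\theta^*$. Hence $\Sigma$ is non-singular and $v=(0,1,2,3)\notin W$.

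For $y=y(\theta^*)+O_P(n^{-1/2})$, the binomial log-likelihood equals its maximum minus $\frac n2\|y-\hat y\|^2+o_P(1)$, where $\|\cdot\|$ is the Fisher information norm. Let $b>0$ be the distance from $v$ to $W$ in this norm. The parameters $\theta_n=(0,-\frac12\log n,1)$ satisfy $\sqrt n(y(\theta_n)-y(\theta^*))\to v$. The event
\[
\big\|\sqrt n(\hat y-y(\theta^*))-v\big\|<b/3
\]
has positive limiting probability. On it, $\sqrt n\|y(\theta_n)-\hat y\|\le b/3+o(1)$, whereas every $\sqrt n$-consistent estimator $\theta'_n$ has $\sqrt n\|y(\theta_n')-\hat y\|\ge2b/3-o_P(1)$. So no $\sqrt n$-consistent estimator maximises the likelihood over $\R^3$ with probability tending to one. The three conclusions cannot all hold for the unconstrained refit, whatever the penalty and the limiting variances.

\section{Conclusion}

With a fixed grid and a fixed $\varepsilon$, the oracle property of the adaptive ridge reduces to consistency, thresholding and refitting. The proof uses no property of the penalty except that it is non-negative and is $o_P(n)$ at the true parameter. Like the statement in~\cite{BLN}, the result is pointwise in the true parameter. It does not measure the benefit of the penalty in finite samples, and it does not cover grids that grow with $n$.

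\clearpage
\begin{center}
{\LARGE\textbf{Supplementary Material}}
\end{center}
\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Properties of the observed likelihood}\label{sec:lemma}

Since $Z$ is bounded, the true hazard is bounded away from $0$ and $\infty$. Thus $T$ has a bounded density, and $\E[e^{sT}]<\infty$ for small $s>0$.

\begin{lem}\label{lem}
\begin{enumerate}
\item[(a)] The ratio $\rho_\theta=p_\theta/p_{\td}$ is the density of $P_\theta$ with respect to $P_{\td}$. In particular, $\E[\rho_\theta]=1$.
\item[(b)] On every ball of $\R^{K+d}$, $|\nabla h_\theta|+|\nabla^2h_\theta|\le C(1+T)$ for some constant $C$.
\item[(c)] For fixed $a$, $h_\theta$ is concave in $\beta$.
\end{enumerate}
\end{lem}

\noindent\textsc{Proof.} By non-informative censoring, the likelihood ratio of $(T,X)$ is $f_\theta(T)/f_{\td}(T)$. That of $X$ is its conditional expectation given $X$. This equals $\rho_\theta$ if $L=R$. If $L<R$, independent censoring makes it $\int_L^Rf_\theta(t)\,dt/p_{\td}=\rho_\theta$. This proves (a).

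With $D=H_\theta(R)-H_\theta(L)$, write
\[
h_\theta=-H_\theta(L)+
\begin{cases}
0&\text{if } R=\infty,\\
a_k+\beta Z&\text{if } L=R\in(c_{k-1},c_k],\\
g(D)&\text{if } L<R<\infty,
\end{cases}
\qquad g(D)=\log(1-e^{-D}).
\]
Both $H_\theta(L)$ and $D$ are non-negative combinations of the $e^{a_k+\beta Z}$. Hence each has first and second derivatives bounded by a constant times itself. Moreover $H_\theta(L)\le CT$ on a ball, and
\[
Dg'(D)=\frac{D}{e^D-1}\le1,\qquad D^2|g''(D)|=\Big(\frac{D/2}{\sinh(D/2)}\Big)^2\le1 .
\]
The chain rule gives (b). For fixed $a$, both $H_\theta(L)$ and $D$ are proportional to $e^s$, where $s=\beta Z$. So $dh_\theta/ds$ is $-H_\theta(L)$ plus $0$, $1$ or $D/(e^D-1)$. This is non-increasing in $s$, which gives (c). \hfill$\square$

\medskip
Part (c) is a case of a known property of grouped data~\cite{Burridge,EB}. There is no concavity in $a$: for $K=2$, $c_1=1$, $Z=0$, $(L,R)=(0,2)$ and $a=(s,-s)$, the function $h_\theta=g(2\cosh s)$ has a strict minimum at $s=0$.

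\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Set $\ell_n(\theta)=n^{-1}\sum_i\log\rho_\theta(X_i)$ and $\ell(\theta)=\E[\log\rho_\theta]$. Both vanish at $\td$. By Lemma~\ref{lem}(b), $\ell$ is finite and can be differentiated twice under the expectation.

\medskip
\noindent\textsc{Proof of 1.} By Lemma~\ref{lem}(a),
\[
\ell(\theta)=\E[\log\rho_\theta-\rho_\theta+1]\le0,
\]
with equality only if $P_\theta=P_{\td}$. Thus $-\Sigma$ is the Hessian of $\ell|_V$ at a maximum. Being non-singular, $\Sigma$ is positive definite.

Suppose that $\theta=(a,\beta)\in\Theta$ and $\ell(\theta)=0$. Then $P_\theta=P_{\td}$, so $\tilde a$ converges in probability to both $a$ and $a^\dag$, and $a=a^\dag$. The function $\ell(a^\dag,\cdot)$ is concave by Lemma~\ref{lem}(c), and has the negative definite Hessian $-\Sigma_{\beta\beta}$ at its maximiser $\beta^*$. Hence $\beta=\beta^*$. So $\ell<0$ on $\Theta\setminus\{\td\}$.

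By Lemma~\ref{lem}(b), $\log\rho_\theta$ is Lipschitz on $\Theta$ with an integrable constant. The law of large numbers on finite nets therefore gives $\sup_\Theta|\ell_n-\ell|\to0$ in probability. As $\Theta$ is compact and $\ell$ is continuous, for every $r>0$ there is $\eta>0$ such that
\begin{equation}\label{eq:gap}
\PP\big[\ell_n(\theta)\le-\eta\ \text{ for all }\theta\in\Theta\text{ with }|\theta-\td|\ge r\big]\to1 .
\end{equation}

Now compare the criterion in~\eqref{eq:pen} at $\hat\theta$ and at $\td$. Since $0\le\hat w_k\le\varepsilon^{-2}$,
\begin{equation}\label{eq:basic}
\ell_n(\hat\theta)\ge-\frac{\pen}{2n\varepsilon^2}\sum_{k=1}^{K-1}(\Delta_ka^\dag)^2=-o_P(1).
\end{equation}
By~\eqref{eq:gap}, $\hat\theta\to\td$ in probability. Consequently, in probability,
\begin{equation}\label{eq:limit}
\hat w_k(\Delta_k\hat a)^2\to\frac{(\Delta_ka^\dag)^2}{(\Delta_ka^\dag)^2+\varepsilon^2}\qquad(1\le k<K).
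\end{equation}
The limit is $0$ if $c_k\notin\mathcal A^*$, and by~\eqref{eq:jump} it exceeds $0.99$ if $c_k\in\mathcal A^*$. This proves 1.

\medskip
\noindent\textsc{Proof of 2.\ and 3.} By 1.\ we may work on the event $\{\mathcal A_n=\mathcal A^*\}$, and we use the coordinates of $V$. On this event $\bar\theta$ maximises $\ell_n$ over $\Theta\cap V$, so $\ell_n(\bar\theta)\ge0$, and~\eqref{eq:gap} gives $\bar\theta\to\theta^*$ in probability. With probability tending to one, $\bar\theta$ is therefore an interior maximiser, and
\begin{equation}\label{eq:taylor}
0=\nabla\ell_n(\bar\theta)=\nabla\ell_n(\theta^*)-\Sigma_n(\bar\theta-\theta^*),\qquad
\Sigma_n=-\int_0^1\nabla^2\ell_n\big(\theta^*+s(\bar\theta-\theta^*)\big)\,ds .
\end{equation}
By Lemma~\ref{lem}(b) and dominated convergence, $\E\sup_{|\theta-\theta^*|\le r}|\nabla^2h_\theta-\nabla^2h_{\theta^*}|\to0$ as $r\to0$. The law of large numbers then gives $\Sigma_n\to\Sigma$ in probability.

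For $|\theta-\theta^*|\le r\le1$, Lemma~\ref{lem}(b) bounds $\rho_\theta$ and its first two derivatives by a constant times $(1+T)^2e^{Cr(1+T)}$, which is integrable for small $r$. We may thus differentiate $\E[\rho_\theta]=1$ twice at $\theta^*$. This shows that $\nabla h_{\theta^*}$ has mean $0$ and covariance $\Sigma$. By~\eqref{eq:taylor} and the central limit theorem,
\[
\sqrt n(\bar\theta-\theta^*)=\Sigma_n^{-1}\sqrt n\,\nabla\ell_n(\theta^*)\longrightarrow\mathcal N(0,\Sigma^{-1})
\]
in distribution. The last $d$ coordinates give 3. The delta method applied to $a_k\mapsto e^{a_k}$ gives 2. \hfill$\square$

\section{Proof of Proposition~\ref{prop:whole}}

Compactness was used only to obtain~\eqref{eq:gap}. It is therefore enough to derive~\eqref{eq:gap} on $\R^{K+d}$ from~\eqref{eq:sep}. The maximisers then exist with probability tending to one, because comparison with $\td$, as in~\eqref{eq:basic}, confines both maximisations to a closed ball.

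A class of integrable functions is called Glivenko--Cantelli (GC) if the law of large numbers holds uniformly over it. Let $\sigma(s)=1/(1+e^{-s})$. We use two standard facts.
\begin{itemize}
\item The class $\{z\mapsto\sigma(\alpha+\beta z):(\alpha,\beta)\in\R^{1+d}\}$ is a bounded Vapnik--Chervonenkis class, and is GC~\cite[Sections~2.4 and~2.6]{VW96}.
\item If $\mathcal F_1,\dots,\mathcal F_j$ are GC and $\psi:\R^j\to\R$ is continuous, then $\{\psi(f_1,\dots,f_j):f_i\in\mathcal F_i\}$ is GC provided that it has an integrable envelope~\cite[Theorem~3]{VW00}.
\end{itemize}

\noindent\textsc{Sufficiency of~\eqref{eq:sep}.} Following a device used for instance in~\cite{Zeng}, put $m_\theta=\log((1+\rho_\theta)/2)\ge-\log2$. We first bound $m_\theta$ from above. Let $\gamma=\frac12\min(1,|T-c_0|,\dots,|T-c_{K-1}|)$ and $J=[T-\gamma,T+\gamma]$. Each $t\in J$ is at distance at least $\gamma$ from the left end of its cell, so for all $\theta$,
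\[
f_\theta(t)\le\sup_{x>0}xe^{-\gamma x}\le1/\gamma,\qquad\text{while}\qquad f_{\td}(t)\ge e^{-C(1+T)} .
\]
If $[L,R]\subset J$, it follows that $\rho_\theta\le e^{C(1+T)}/\gamma$. Otherwise $[L,R]$ contains one half of $J$, so $p_{\td}\ge\gamma e^{-C(1+T)}$ and $p_\theta\le1$, and the same bound holds. Since $T$ has a bounded density, $\log(1/\gamma)$ is integrable. Hence so is $M=\sup_\theta|m_\theta|$.

By the formula for $p_\theta$, we have $m_\theta=\varphi(X,u)$ with $u_k=\sigma(a_k+\beta Z)$, where $\varphi(X,\cdot)$ extends continuously to $[0,1]^K$. Its Bernstein polynomials $\varphi_N(X,\cdot)$ have integrable coefficients, are bounded by $M$, and converge uniformly in $u$. Thus $\E\sup_u|\varphi_N-\varphi|\to0$. For each $N$, the two facts above, applied to the $u_k$ and to the coefficients, show that the functions $\varphi_N(X,u)$ indexed by $\theta$ form a GC class. So $\{m_\theta\}$ is GC.

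Finally, $\log\rho_\theta\le2m_\theta$, and Pinsker's inequality for the density $(1+\rho_\theta)/2$ gives $\E[m_\theta]\le-\frac18(\E|\rho_\theta-1|)^2$. Therefore, uniformly in $\theta\in\R^{K+d}$,
\[
\ell_n(\theta)\le-\tfrac14\big(\E|\rho_\theta-1|\big)^2+o_P(1),
\]
and~\eqref{eq:sep} implies~\eqref{eq:gap}.

\medskip
\noindent\textsc{Independent visits.} Let $\mathcal V$ be the set of visits. Conditioning on $(\mathcal V,Z)$ and summing over the intervals delimited by the visits gives
\[
\E|\rho_\theta-1|\ge\kappa\,\E\max_{v\in\mathcal V}|S_\theta(v)-S_{\td}(v)|,
\]
where $\kappa>0$ is the probability that a subject is not observed exactly. Suppose that the left side tends to $0$ along a sequence $\theta_j$. Along a subsequence, the maximum on the right tends to $0$ almost surely. Let $\Lambda_j$ and $\Lambda^*$ be the cumulative baseline hazards of $\theta_j$ and $\td$. By independence and Fubini's theorem, there are finite times $v_k\in(c_{k-1},c_k]$ such that
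\[
\log\Lambda_j(v_k)+\beta_jZ\to\log\Lambda^*(v_k)+\beta^*Z\quad\text{almost surely},\qquad k=1,\dots,K.
\]
The law of $Z$ is not carried by a hyperplane $\{\alpha+bz=0\}$. Otherwise the likelihood would be constant in the direction $(\alpha,\dots,\alpha,b)\in V$, and $\Sigma$ would be singular. Using $d+1$ affinely independent values of $Z$, we get $\beta_j\to\beta^*$ and $\Lambda_j(v_k)\to\Lambda^*(v_k)$. The linear map from $(e^{a_k})_k$ to $(\Lambda(v_k))_k$ is triangular with positive diagonal, so $\theta_j\to\td$ along the subsequence. This proves~\eqref{eq:sep}. \hfill$\square$

\end{document}
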